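# A SHORT PROOF OF CONVERGENCE IN PROBABILITY FOR DEVROYE'S EXPANDING AUTOMATON

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two convergence theorems for Devroye's expanding automaton are given one short, self-contained proof. The performance index is measurable with a finite essential infimum. The noise is absent, has uniformly bounded moments of some order $t>1$, or is uniformly exponential. Under the original growth conditions on the design sequences, the excess of the selected point over the essential infimum tends to zero in probability. The proof rests on two one-step recursions.

## 1. PROBLEM FORMULATION

A random environment answers each trial of a point $x$ with a random loss whose mean $Q(x)$ is unknown. The problem is to find points at which $Q$ is nearly minimal, with no continuity or unimodality to rely on. The expanding automaton of Devroye [1] stores every point it has tried. It divides its effort between adding points and sharpening the average losses of those already stored. It reports the point with the best average, either among the points tried often enough (procedure P1) or among those stored early enough (procedure P2). The main results of [1], theorems 2 and 3 there, give conditions under which these procedures converge.

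Other searches that keep and resample past points are studied in [2] and [3] (see the account in [5]). Andradóttir [4] proves almost sure convergence for a class of searches on countable sets. The recent papers [5] and [6] treat a search that retains a single point, under subgaussian noise. We know of no later proof of the two theorems of [1], and we therefore compare our proof with the original.

The original proof uses five lemmas. One comes from Bennett's inequality, and three concern number sequences and serve to construct auxiliary schedules. The fifth is a rate in the strong law of large numbers of Baum–Katz type [7], uniform over the environment. Its polynomial case is not proved in [1], but is extracted from a proof of Wagner [8].

We will prove both theorems, with their hypotheses unchanged, from a single inequality. The uniform rate is proved in full by one argument for all $t>1$, without truncation or blocking. Beyond that we need only the inequalities of Markov and Chebyshev, and no auxiliary schedule has to be found.

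The plan of showing that a good point is stored, that it is tried often, and that no candidate has a misleading average is Devroye's. The tool for the uniform rate comes from queueing theory. Kiefer and Wolfowitz [9] showed that the maximum of a random walk with negative drift has a moment of order $t-1$ when the steps have one of order $t$. Taking powers in Lindley's recursion [10] and cancelling the highest moment is a classical device, used for $t=2$ by Kingman [11]. The link between such maxima and rates in the strong law is also known [12], and explicit tail bounds are derived by truncation in [13]. Our contribution is the short proof of Devroye's theorems that these ideas permit.

## 2. THE GENERAL SETTING

Let $B\subseteq\mathbb R^d$ be closed, let $\omega$ be a random element, and let $h(\omega,x)$ be real valued and jointly measurable. The loss at $x\in B$ is distributed as $Y=h(\omega,x)$, and its mean $Q(x)=E_xY$ is assumed finite. Given the past and the point $x$ being tried, each new loss has this distribution.

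A probability distribution $G$ on $B$ is available for generating points. Write $q$ for the essential infimum of $Q$ with respect to $G$. When $q>-\infty$, we have $G\{Q\le q+\varepsilon\}>0$ for every $\varepsilon>0$.

Three classes of environments are considered in [1].

(i) Class $\mathcal D$: for every $x$, $Y=Q(x)$ with probability one.

(ii) Class $\mathcal E_t$, $t>1$: $\ \kappa=\sup_x E_x|Y-Q(x)|^t<\infty$.

(iii) Class $\mathcal K$: for every $\varepsilon>0$ there is a $\lambda_0>0$ such that

$$\sup_x E_x e^{\lambda(Y-Q(x))}\le e^{|\lambda|\varepsilon}\qquad\text{whenever }|\lambda|\le\lambda_0. \tag{1}$$

## 3. DESCRIPTION OF THE AUTOMATON

The designer fixes numbers $\alpha_n,\beta_n,\gamma_n,\eta_n\in[0,1]$ with $\beta_n+\gamma_n\le1$, and integers $1\le b_n\le n$ (for P1) or $1\le k_n\le n$ (for P2). After iteration $n$ the memory holds points $W_1,\dots,W_{L_n}$, listed in order of arrival. The point $W_i$ has then been tried $N_i^n$ times, with average loss $\bar Y_i^n$.

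(i) Initially $L_0=1$, and the point $W_1=X_0$ is tried once.

(ii) At iteration $n$, a draw independent of the past selects one of four moves.

- (a) With probability $\alpha_n\eta_n$, a point is drawn from $G$, independently of the past, and stored.
- (b) With probability $\alpha_n(1-\eta_n)$, a point of $B$ chosen by an arbitrary rule is stored.
- (c) With probability $(1-\alpha_n)\gamma_n$, one of the $L_{n-1}$ stored points is chosen uniformly.
- (d) Otherwise a stored point is chosen in another way: it is $X_{n-1}$ with probability $(1-\alpha_n)\beta_n$, and it is left to an arbitrary rule with the remaining probability $(1-\alpha_n)(1-\beta_n-\gamma_n)$.

The arbitrary rules may be randomized and may use the whole past.

(iii) The point so obtained is tried once, and its count and average are updated.

(iv) The *candidates* are the $W_i$ with $N_i^n\ge b_n$ under P1, and the $W_i$ with $i\le L_{k_n}$ under P2. The basepoint $X_n$ is a candidate with the least average loss, ties being broken at random. If there is no candidate, $X_n=X_{n-1}$.

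We realize the losses by the table construction familiar from bandit theory [14]. Take copies $\omega_{ij}$ of $\omega$, independent of each other and of all the automaton's own draws, and let the $j$-th trial of $W_i$ return $h(\omega_{ij},W_i)$. Every trial reads an unused entry, so the process has the prescribed law. Moreover, the arrival time and the position of $W_i$ are settled before row $i$ is read. They are therefore independent of that row.

## 4. CONVERGENCE OF THE PROCEDURES

Put

$$A_n=1+\sum_{j=1}^n\alpha_j=EL_n,\qquad \Gamma_n=\sum_{j=1}^n\gamma_j(1-\alpha_j).$$

**Condition C:** $\ q>-\infty$ and $\sum_n\alpha_n\eta_n=\infty$.

Condition C forces $A_n\to\infty$. The initial 1 in $A_n$ is thus immaterial, and the hypotheses below are equivalent to (25)–(31) of [1].

**Theorem 1 (procedure P1; theorem 2 of [1]):** Assume condition C and

$$\Gamma_n/(b_nA_n)\to\infty. \tag{2}$$

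Assume also that one of the following holds:

- the environment is in $\mathcal D$;
- it is in $\mathcal E_t$ for some $t>1$, and $b_n^{\,t-1}/A_n\to\infty$;
- it is in $\mathcal K$, and $b_n/\log A_n\to\infty$.

Then $\max(Q(X_n),q)\to q$ in probability. In class $\mathcal D$, the requirement $b_n\equiv1$ may take the place of (2).

**Theorem 2 (procedure P2; theorem 3 of [1]):** Assume condition C and $k_n\to\infty$, and put $\mu_n=(\Gamma_n-\Gamma_{k_n})/A_n$. Assume also that one of the following holds:

- the environment is in $\mathcal D$;
- it is in $\mathcal E_t$ for some $t>1$, and $\mu_n^{\,t-1}/A_{k_n}\to\infty$;
- it is in $\mathcal K$, and $\mu_n/\log A_{k_n}\to\infty$.

Then $\max(Q(X_n),q)\to q$ in probability.

Both theorems are proved in the Appendix. Their hypotheses express the same balance: the number of candidates, multiplied by the chance that one of them misleads, must tend to zero. In $\mathcal E_t$ this chance is $O(b^{1-t})$ for a point tried at least $b$ times. Obtaining this exponent is the one delicate step. For $t>2$, Markov's inequality applied to the $t$-th moment of an average gives only $b^{-t/2}$, which would lead to weaker theorems.

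As an example, let $\eta_n=1$, $\alpha_n=n^{-a}/2$ and $\gamma_n=n^{-g}$, where $0\le g<a<1$. Then $A_n$ has order $n^{1-a}$ and $\Gamma_n$ has order $n^{1-g}$. Suppose that $q>-\infty$, that the environment is in $\mathcal E_t$, and that $(1-a)/(t-1)<s<a-g$. Theorem 1 then applies with $b_n=\lceil n^s\rceil$, and theorem 2 with $k_n=\lceil n/2\rceil$.

The consequences for the losses actually incurred (theorem 1 of [1]) follow as they do there. Let $M_n'$ be the value of $Q$ at the point tried in iteration $n$, and let $M_n$ be its conditional mean given the preceding state. If $\alpha_n\to0$ and $\beta_n\to1$, then $\rho_n=1-(1-\alpha_n)\beta_n\to0$, and

$$P\{M_n'\ne Q(X_{n-1})\}\le\rho_n,\qquad |M_n-Q(X_{n-1})|\le2\rho_n\sup|Q|.$$

So $M_n'$ inherits the conclusion of either theorem. If $Q$ is bounded, so does $M_n$, and both limits also hold in $r$-th mean for every $r>0$. For bounded $Q$, almost sure convergence of $\max(Q(X_n),q)$ likewise passes to $\max(M_n,q)$. Boundedness is not listed for this last assertion in [1], but it is used in the proof given there.

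## 5. CONCLUSION

Devroye's two theorems follow from one inequality, (6) below. It combines a recursion for the maximum of a random walk, which controls the noise, with a recursion for $2^{-N_i^n}$, which controls the number of trials. The auxiliary schedules of [1] disappear for a simple reason. Under P1 it suffices to follow the points stored by a fixed time, and under P2 the number of trials to expect can be written down explicitly.

## 6. APPENDIX

Fix $\varepsilon>0$. For $x\in B$, let $Y_1,Y_2,\dots$ be independent losses at $x$, and let $S_j=\sum_{l\le j}(Y_l-Q(x))$. For real $b>0$ define

$$\psi(b)=\sup_{x\in B}P\{|S_j|>2\varepsilon j\ \text{ for some } j\ge b\}.$$

**Lemma 1:** In class $\mathcal D$, $\psi(b)=0$. In class $\mathcal K$, $\psi(b)\le Ce^{-cb}$. In class $\mathcal E_t$, $\psi(b)\le Cb^{1-t}$. The constants $C,c>0$ do not depend on $b$.

**Proof:** The first claim is immediate. The second is the usual exponential bound, as in [1]: by (1) and Markov's inequality, $P\{|S_j|>2\varepsilon j\}\le2e^{-\lambda_0\varepsilon j}$, and we sum over $j\ge b$.

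For the third, fix $x$ and a sign, and put $\zeta_l=\pm(Y_l-Q(x))-\varepsilon$. Then $E\zeta_1=-\varepsilon$ and $E|\zeta_1|\le(E|\zeta_1|^t)^{1/t}\le\Lambda$, where $\Lambda=\kappa^{1/t}+\varepsilon$.

Let $\delta=(t-1)\varepsilon/\Lambda$. There is a constant $K=K(t,\delta)$ such that

$$|1+u|^t\le1+tu+\delta|u|+K|u|^t\qquad\text{for all real }u.$$

Indeed, $|1+u|^t-1-tu$ is at most $\delta|u|$ in a neighborhood of 0, and its ratio to $|u|^t$ is bounded outside that neighborhood. Substitute $u=\zeta_1/w$, multiply by $w^t$ and take expectations. Since $-t\varepsilon+\delta\Lambda=-\varepsilon$, we obtain

$$E|w+\zeta_1|^t\le w^t-\varepsilon w^{t-1}+K\Lambda^t \tag{3}$$

for $w>0$, and by continuity for $w=0$.

Let $D_j=\max_{0\le l\le j}(\zeta_1+\dots+\zeta_l)$, the empty sum being 0. This sequence increases to a limit $D$, and each $ED_j^t$ is finite. Splitting off the first step gives $D_{j+1}=\max(0,\zeta_1+D_j')$, where $D_j'$ is a copy of $D_j$ independent of $\zeta_1$. By (3),

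$$ED_j^t\le ED_{j+1}^t\le ED_j^t-\varepsilon\,ED_j^{t-1}+K\Lambda^t.$$

Cancel $ED_j^t$ and let $j\to\infty$. Monotone convergence gives $ED^{t-1}\le K\Lambda^t/\varepsilon$, a bound free of $x$.

If $\pm S_j>2\varepsilon j$ for some $j\ge b$, then $D>\varepsilon b$. Markov's inequality, applied for each sign, yields $\psi(b)\le2K(\Lambda/\varepsilon)^t\,b^{1-t}$. Q E D

**Lemma 2:** Let $1\le k\le n$ and $m=m(k,n)=(\Gamma_n-\Gamma_k)/(8A_n)$. Then

$$P\{N_i^n<m\ \text{ for some } i\le L_k\}\le 1/A_n+A_ke^{-m}. \tag{4}$$

**Proof:** The variable $L_n-1$ is a sum of independent indicators, so $L_n$ has mean $A_n$ and variance at most $A_n$. By Chebyshev's inequality, $P\{L_n>2A_n\}\le1/A_n$.

Fix $i$. For $k\le j\le n$, let $R_j=2^{-N_i^j}$ on the event $\{i\le L_k,\ L_j\le2A_n\}$, and let $R_j=0$ off it. Let $k<j\le n$ and condition on the past of iteration $j$. If $R_{j-1}=0$, then $R_j=0$. Otherwise move (c) picks $W_i$ with probability at least $\gamma_j(1-\alpha_j)/(2A_n)$, and then $R_j\le R_{j-1}/2$. In every case $R_j\le R_{j-1}$. Hence

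$$ER_j\le\Big(1-\frac{\gamma_j(1-\alpha_j)}{4A_n}\Big)ER_{j-1},$$

and so $ER_n\le e^{-2m}P\{i\le L_k\}$. By Markov's inequality,

$$P\{i\le L_k,\ L_n\le2A_n,\ N_i^n<m\}\le2^mER_n\le e^{-m}P\{i\le L_k\}.$$

Summing over $i$ and using $\sum_iP\{i\le L_k\}=A_k$ gives (4). Q E D

**Proof of theorems 1 and 2:** Let $p=G\{Q\le q+\varepsilon\}>0$. Take integers $1\le k\le r\le n$ and a real $b$ with $0<b\le m=m(k,n)$. Consider three events.

I. *No $i\le L_k$ has $Q(W_i)\le q+\varepsilon$.* At iteration $j$, move (a) supplies such a point with probability $p\alpha_j\eta_j$, independently of the past. So this event has probability at most

$$\pi_k=\exp\Big(-p\sum_{j\le k}\alpha_j\eta_j\Big), \tag{5}$$

and $\pi_k\to0$ as $k\to\infty$ by condition C.

II. *Some $i\le L_k$ has $N_i^n<b$.* Since $b\le m$, the bound (4) applies.

III. *Some $i\le L_r$ has $N_i^n\ge b$ and $|\bar Y_i^n-Q(W_i)|>2\varepsilon$.* For a given $i$, this requires that for some $j\ge b$ the first $j$ losses of row $i$ have an average farther than $2\varepsilon$ from $Q(W_i)$. That row is independent of the arrival time and position of $W_i$. So the probability is at most $\sum_iP\{i\le L_r\}\psi(b)=A_r\psi(b)$.

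Under P1 we take $r=n$ and $b=b_n$. Under P2 we take $k=r=k_n$ and $b=m$. Suppose that none of I, II, III occurs. Under either procedure, every $W_i$ with $i\le L_k$ is then a candidate, and every candidate has index at most $L_r$ and at least $b$ trials. Thus some candidate has $Q\le q+\varepsilon$, and all candidates have averages within $2\varepsilon$ of their means. The candidate with the least average therefore has $Q\le q+5\varepsilon$. Consequently, whenever $0<b\le m$,

$$P\{Q(X_n)>q+5\varepsilon\}\le\pi_k+\frac1{A_n}+A_ke^{-m}+A_r\psi(b). \tag{6}$$

*P1 under (2).* Hold $k$ fixed. By (2), $m/b_n\to\infty$. So (6) applies for large $n$, and $m\to\infty$. By lemma 1 and the hypothesis on $b_n$, we have $A_n\psi(b_n)\to0$. The upper limit of the left side of (6) is therefore at most $\pi_k$. Now let $k\to\infty$.

*P2 in $\mathcal E_t$ or $\mathcal K$.* Here $b=m=\mu_n/8$, which is positive for large $n$. Since $A_{k_n}\to\infty$, either hypothesis on $\mu_n$ gives $\mu_n/\log A_{k_n}\to\infty$, and so $A_{k_n}e^{-m}\to0$. By lemma 1 and the same hypothesis, $A_{k_n}\psi(m)\to0$. All four terms of (6) thus tend to zero.

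*The remaining cases in $\mathcal D$.* Under P2, $Q(X_n)=\min_{i\le L_{k_n}}Q(W_i)$ with probability one. Hence $P\{Q(X_n)>q+\varepsilon\}\le\pi_{k_n}\to0$ by (5). Finally, P1 with $b_n\equiv1$ is P2 with $k_n=n$.

As $\varepsilon$ is arbitrary, both theorems follow. Q E D

**Remark:** For countable $B$, two variants are described in [1]. A newly generated point that is already in the memory is either not stored again, or is redrawn until a new one appears. The proof covers both, the second whenever the redrawing terminates. In each, $L_n-1$ is at most the number of moves (a) and (b) so far. This preserves the bounds $EL_n\le A_n$ and $P\{L_n>2A_n\}\le1/A_n$. The first point drawn in a move (a) still belongs to the memory at the end of that iteration, which preserves (5). Move (c) and the table construction are unaffected.
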